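\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm,bm,bbm,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bmp}{\bm{p}}
\newcommand{\bmq}{\bm{q}}
\newcommand{\bmw}{\bm{w}}
\newcommand{\bme}{\bm{e}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\Hpair}{H_{\mathrm{pair}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{How anonymous can a multiple choice poll be\\ at a given variance?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lager{\aa}s and Lindholm proposed the pair method and the list method for polling the support of $N$ parties, and measured their anonymity by entropy. We ask whether another non-adaptive survey, with independent answers and unbiased estimators, can be as precise and more anonymous. A survey that matches the variance of the pair method, for each party and every electorate, retains no more entropy than the pair method under any distribution of preferences. If the variance need only be matched when no share exceeds $\beta\in[1/N,1/2]$, the largest possible gain is $(1+o(1))\frac{1-\beta}{1+(N-2)\beta}\log_2N$ bits as $N\to\infty$. For even $N$, a survey that matches the variance of the list method at every electorate divulges at least $\frac{N}{N-1}(1-\sum_ip_i^2)$ bits under the distribution $\bmp$. The list method attains this bound for uniform $\bmp$ and is always within $0.12$ bits of it.
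\end{abstract}

\section{Introduction}

A pollster who offers her respondents anonymity pays for it with a wider margin of error, and she would like to know whether the same payment could buy more. We study this question for two methods of Lager{\aa}s and Lindholm \cite{LL}. In the \emph{pair method} the respondent names her own party and a uniformly chosen decoy, without saying which is which. In the \emph{list method} she is shown half of the parties and says whether hers is among them. In \cite{LL} both methods are given unbiased estimators, and their anonymity is computed in bits. For the Swedish election of 2014, where a vote has an entropy of $2.80$ bits, the pair method retains $0.74$ bits and the list method divulges $0.93$ bits.

Optimal designs have been sought ever since randomised response was introduced in \cite{Warner}. For a yes/no question and a bound on jeopardy they were found in \cite{LW,Loynes}. For multiple choice questions there are sharp results under local differential privacy \cite{CN,PNL,YB} and under R\'enyi privacy \cite{Shvets}. These concern the total squared error at a least favourable distribution. Their privacy constraints exclude both of the methods above, since an answer that rules out a party has an infinite likelihood ratio. Answers in the form of a set containing the truth are studied in \cite{EHG,WD}, where the entropy or mutual information is among the measures used to evaluate designs. As far as we know, it has not been determined how much entropy an arbitrary survey can retain at the variances of \cite{LL}.

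We allow any survey whose questionnaires are fixed in advance and answered independently, together with any unbiased estimators. Answers may be randomised and may be false. Our first result is that the pair method cannot be improved in this class. A survey whose variance is no larger, for each party and every electorate, retains no more entropy. This holds under all distributions of preferences at once, and the pair method is essentially the only optimal survey. It is pointed out in \cite{LL} that perceived privacy depends on the respondent's subjective distribution, which the pollster cannot know. For this comparison she does not need to know it.

The short proof uses electorates in which one party has almost all the votes, and one may suspect that the conclusion disappears when these are left out. Our main result determines how much of it remains. Suppose that the variance only has to be matched when none of the $N$ parties has a share above $\beta$, where $1/N\le\beta\le1/2$. We prove an upper bound on the gain over the pair method and construct surveys that attain it asymptotically, including the constant. In particular, the largest gain tends to zero with growing $N$ if and only if $N\beta/\log N\to\infty$. The main tool is an upper bound on conditional entropy that is exact for the pair method and insensitive to rare false answers.

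For the list method, which has an even number of parties, we obtain a lower bound on the divulged information when the variance is matched at every electorate. The method attains the bound under uniform preferences and is close to it under all others. Here a cap on the shares matters much more. For small $\beta$, the least information that must be divulged at such electorates is about $\beta\log_2(1/\beta)$ bits, however many parties there are.

\section{Measures of anonymity and precision}\label{sec:measures}

\subsection{Surveys, entropy, and privacy}

There are $N\ge3$ parties and $n$ respondents. Their preferences are drawn independently from an unknown distribution $\bmq$, which we call the \emph{electorate}. In a \emph{survey}, a fixed number $\alpha_ln$ of the respondents receive questionnaire $l$, for $l=1,\dots,L$. Each questionnaire has finitely many possible replies. The respondents reply independently, with probabilities that depend only on the questionnaire and on their own preference. This is the general model of \cite[Lemma~1]{LL}. In our constructions the $\alpha_l$ are rational and $n$ is a multiple of their denominators.

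Let $T$ be the preference of a randomly chosen respondent, and let her \emph{answer} $R$ consist of her questionnaire and her reply. Write
\[
a_i(r)\coloneqq\Prob(R=r\mid T=i),\qquad a_{\bmq}\coloneqq\sum_iq_ia_i,
\]
and let $\Ex_i$ denote expectation given $T=i$. Answers with $a_i(r)=0$ for all $i$ are discarded.

Privacy is measured under a distribution $\bmp$ of $T$, which may be the electorate or someone's belief about it. As in \cite{LL}, the \emph{retained privacy} is the conditional entropy $H_{\bmp}[T\mid R]$, and the \emph{divulged information} is
\begin{equation}\label{eq:MI}
I_{\bmp}[T;R]=H_{\bmp}[T]-H_{\bmp}[T\mid R]=\sum_ip_iD(a_i\,\|\,a_{\bmp}),
\end{equation}
where $D$ is the Kullback--Leibler divergence. Outside Appendix~\ref{sec:proofs} these quantities are in bits. The pair method retains
\[
\Hpair(\bmp)\coloneqq\frac1{N-1}\sum_{i\ne j}p_i\log_2\Big(1+\frac{p_j}{p_i}\Big),
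\]
where the sum is over ordered pairs and terms with $p_i=0$ vanish.

\subsection{Variance}

All estimators $\hat q_i$ are assumed to be unbiased for every $\bmq$. They need not be linear.

Suppose that each respondent names a set that contains her own party, and contains any given other party with probability $\epsilon<1$. The fraction $Z_i$ of sets containing $i$ is a binomial proportion with mean $\epsilon+(1-\epsilon)q_i$. Hence $\hat q_i=(Z_i-\epsilon)/(1-\epsilon)$ is unbiased, and
\begin{equation}\label{eq:veps}
n\Var_{\bmq}[\hat q_i]=v_\epsilon(q_i),\qquad v_\epsilon(x)\coloneqq(1-x)\Big(x+\frac{\epsilon}{1-\epsilon}\Big).
\end{equation}
The pair method has $\epsilon=1/(N-1)$. We say that a survey \emph{matches the pair method on} a set $\calP$ of electorates if it has estimators with
\begin{equation}\label{eq:P}
n\Var_{\bmq}[\hat q_i]\le q_i(1-q_i)+\frac{1-q_i}{N-2}\qquad\text{for all $i$ and all }\bmq\in\calP.
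\end{equation}

Next let $N$ be even. Code a list of $N/2$ parties by $\sigma_{li}=1$ if $i$ is on list $l$ and $\sigma_{li}=-1$ otherwise. Call a weighted set of such lists \emph{balanced} if
\begin{equation}\label{eq:balanced}
\sum_l\alpha_l\sigma_{li}\sigma_{lj}=-\frac1{N-1}\qquad\text{for all }i\ne j.
\end{equation}
By the list method we mean the design in \cite[Proposition~1]{LL}, where all divisions into two halves have equal weight. It is balanced by symmetry. Put
\[
Y_l(\bmq)\coloneqq\sum_i\sigma_{li}q_i,\qquad G(\bmq)\coloneqq1-\sum_iq_i^2.
\]
Then \eqref{eq:balanced} gives
\begin{equation}\label{eq:Y2}
1-\sum_l\alpha_lY_l(\bmq)^2=\frac{N}{N-1}G(\bmq).
\end{equation}
Let $\hat Y_l$ be the fraction of yes-answers minus the fraction of no-answers to list $l$. It has mean $Y_l$ and variance $(1-Y_l^2)/(\alpha_ln)$. For every balanced design, $\hat q_i=\frac1N+(1-\frac1N)\sum_l\alpha_l\sigma_{li}\hat Y_l$ is therefore unbiased with variance $(1-\frac1N)G(\bmq)/n$. This is the common variance found in \cite{LL}. A survey \emph{matches the list method on} $\calP$ if it has estimators with
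\begin{equation}\label{eq:L}
n\Var_{\bmq}[\hat q_i]\le\Big(1-\frac1N\Big)G(\bmq)\qquad\text{for all $i$ and all }\bmq\in\calP.
\end{equation}

The sets we use are
\[
\calP_\beta\coloneqq\{\bmq:\max_iq_i\le\beta\},\qquad 1/N\le\beta\le1.
\]
Thus $\calP_1$ contains all electorates, $\calP_{1/2}$ those without a majority party, and $\calP_{1/N}$ only the uniform one.

\section{Fisher information and conditional entropy}\label{sec:tools}

Fix a party $i$ and a probability vector $\bmw$ with $w_i=0$ and $w_j>0$ for $j\ne i$. Let $\bme_i$ be the $i$th unit vector. Along the line $\bmq(x)\coloneqq x\bme_i+(1-x)\bmw$, $0<x<1$, party $i$ has share $x$ and the others keep their relative sizes. Define
\[
F(x)\coloneqq\sum_r\frac{(a_i(r)-a_{\bmw}(r))^2}{a_{\bmq(x)}(r)},\qquad
m(x)\coloneqq\sum_r\frac{a_i(r)a_{\bmw}(r)}{a_{\bmq(x)}(r)}.
\]
Then $F(x)$ is the Fisher information about $x$ per respondent.

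\begin{lemma}\label{lem:line}
For $0<x<1$,
\begin{enumerate}
\item[(i)] $n\Var_{\bmq(x)}[\hat q_i]\,F(x)\ge1$ for every unbiased estimator $\hat q_i$;
\item[(ii)] $x(1-x)F(x)=1-m(x)$, and $xF(x)$ is non-decreasing in $x$;
\item[(iii)] $D(a_i\,\|\,a_{\bmq(x)})=\frac1{\ln2}\int_x^1(1-y)F(y)\,dy$.
\end{enumerate}
\end{lemma}

Part (i) is the Cram\'er--Rao inequality and part (iii) is a known identity, see \cite[Corollary~2]{NS}. By (ii), $m(x)$ is the fraction of the information in a direct answer that the survey loses. Estimators enter our bounds only through (i). The bounds therefore also hold if the variance is replaced by the asymptotic variance of the maximum likelihood estimator at electorates with positive shares.

The next lemma bounds the conditional entropy by comparing each party with a single mixture of the others. For $\bmp$ with positive entries, let
\[
\gamma_{ij}\coloneqq\frac{p_j}{p_i}\ln\Big(1+\frac{p_i}{p_j}\Big)\in(0,1),\qquad
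\Lambda(y)\coloneqq\begin{cases}y,&0\le y\le1,\\ 1+\ln y,&y>1.\end{cases}
\]

\begin{lemma}\label{lem:entropy}
For every survey and every $\bmp$ with positive entries,
\[
H_{\bmp}[T\mid R]\le\frac1{\ln2}\sum_ip_i\,\Ex_i\bigg[\Lambda\bigg(\sum_{j\ne i}\gamma_{ij}\frac{a_j(R)}{a_i(R)}\bigg)\bigg].
\]
\end{lemma}

The pair method gives equality for every $\bmp$, since the argument of $\Lambda$ is $\gamma_{ij}$ when the answer is $\{i,j\}$. A misleading answer has large likelihood ratios, but these are charged only logarithmically. The expectations will be controlled as follows.

\begin{lemma}\label{lem:moment}
Let $c>0$ and $0<\delta\le\kappa$. If $U\ge0$ is a random variable with $\Ex[U]\le\kappa$ and $\Ex[U/(1+U)]\le\delta$, then
\[
\Ex[\Lambda(cU)]\le\delta\Big(c+1+\ln\frac\kappa\delta\Big).
\]
\end{lemma}

The lemmas, and the results of the next section, are proved in Appendix~\ref{sec:proofs}.

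\section{Limits to improving the Pair method and the List method}

\subsection{Pair method}

For $0\le\epsilon\le1/(N-1)$, let the \emph{$\epsilon$-pair method} be the survey in which the respondent uses the pair method with probability $(N-1)\epsilon$, and otherwise names only her own party. Its variance is given by \eqref{eq:veps}, and it retains $(N-1)\epsilon\Hpair(\bmp)$ bits. These surveys trace out the exact trade-off between a direct poll and the pair method.

\begin{theorem}\label{thm:pair}
Let $0\le\epsilon\le1/(N-1)$. If a survey has unbiased estimators with $n\Var_{\bmq}[\hat q_i]\le v_\epsilon(q_i)$ for all $i$ and all $\bmq$, then
\[
H_{\bmp}[T\mid R]\le(N-1)\epsilon\,\Hpair(\bmp)\qquad\text{for every }\bmp.
\]
If equality holds for one $\bmp$ with positive entries, then the survey is equivalent to the $\epsilon$-pair method: there is a function $S(R)$ whose law given $T$ is that of the answer in this method, and $R$ is independent of $T$ given $S(R)$.
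\end{theorem}

In particular, no survey that matches the pair method on $\calP_1$ retains more than $\Hpair(\bmp)$. Now let $1/N\le\beta<1$, and put
\[
\kappa\coloneqq\frac{1-\beta}\beta,\qquad M\coloneqq N-1+\kappa,\qquad
\delta\coloneqq\frac\kappa M=\frac{1-\beta}{1+(N-2)\beta}.
\]
Note that $\kappa\le N-1$, so that $M\le2(N-1)$.

\begin{theorem}\label{thm:stable}
Let $1/N\le\beta<1$. If a survey matches the pair method on $\calP_\beta$, then
\[
H_{\bmp}[T\mid R]\le(1-\delta)\Hpair(\bmp)+\delta\log_2(e^2M)\qquad\text{for every }\bmp.
\]
For $\beta\ge1/2$ the factor $e^2$ can be replaced by $e$.
\end{theorem}

As $\beta\to1$ the bound tends to $\Hpair(\bmp)$. The next theorem shows that the extra term has the right size. Let $\Delta(N,\beta)$ be the supremum of $H_{\bmp}[T\mid R]-\Hpair(\bmp)$ over all $\bmp$ and all surveys, of any size, that match the pair method on $\calP_\beta$.

\begin{theorem}\label{thm:sharp}
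For $1/N\le\beta\le1/2$,
\[
\delta\log_2\frac{N}{e^8\ln N}\le\Delta(N,\beta)\le\delta\log_2(e^3N),
\]
and this remains true if the supremum is restricted to $\bmp\in\calP_\beta$. Hence, as $N\to\infty$ and uniformly in this range of $\beta$,
\[
\Delta(N,\beta)=(1+o(1))\,\frac{1-\beta}{1+(N-2)\beta}\,\log_2N.
\]
\end{theorem}

In this range $1/(4N\beta)\le\delta\le1/(N\beta)$. The largest gain therefore tends to zero if and only if $N\beta/\log N\to\infty$. When $2\lceil1/\beta\rceil\le N$, the survey that gives the lower bound uses no decoys. Instead, the voters of one group of parties are told to name a party from a second group with probability $\delta$.

\subsection{List method}

In this subsection $N\ge4$ is even.

\begin{theorem}\label{thm:list}
If a survey matches the list method on $\calP_1$, then
\begin{equation}\label{eq:gini}
I_{\bmp}[T;R]\ge\frac N{N-1}\Big(1-\sum_ip_i^2\Big)\qquad\text{for every }\bmp.
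\end{equation}
The list method attains this bound for uniform $\bmp$, and exceeds it by less than $0.12$ bits for every $\bmp$.
\end{theorem}

For uniform $\bmp$ the bound is exactly one bit. The guarantee that at most one bit is divulged, whatever $\bmp$ is, can thus not be improved at this variance. The bound is also attained at some distributions where the list method itself falls short.

\begin{proposition}\label{prop:attain}
Let $\bmp$ be uniform on $s$ of the parties, where $s$ is even and $2\le s\le N/2$. There is a balanced set of lists that gives equality in \eqref{eq:gini}. If $s\ge4$, it divulges strictly less under $\bmp$ than the list method.
\end{proposition}

A cap on the shares has a much larger effect here than for the pair method.

\begin{theorem}\label{thm:listcap}
Let $1/N\le\beta<1$. If a survey matches the list method on $\calP_\beta$, then
\[
I_{\bmp}[T;R]\ge\beta\log_2\frac1{e\beta}\qquad\text{for every }\bmp\in\calP_\beta.
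\]
As $\beta\to0$, there are such surveys with $I_{\bmp}[T;R]\le(1+o(1))\beta\log_2(1/\beta)$, uniformly in $N\ge1/\beta$ and in $\bmp$. They need no randomisation by the respondent.
\end{theorem}

\subsection{On relations to other results}

Barnes and \"Ozg\"ur \cite{BO} bound the Fisher information of a channel output by a multiple of the mutual information at the same parameter value. No inequality of this local kind can give Theorem~\ref{thm:pair} or Theorem~\ref{thm:list}. Indeed, take $\beta=1/N$ and $N$ large in Theorems~\ref{thm:sharp} and~\ref{thm:listcap}. A survey that matches the pair method at the uniform electorate alone can retain about $\frac12\log_2N$ bits there. One that matches the list method there can divulge as little as about $(\log_2N)/N$ bits. Both values become one bit when the variance has to be matched at all electorates.

Nishiyama and Sason \cite[Theorem~2]{NS} bound a divergence from below in terms of means and variances, by integrating the Hammersley--Chapman--Robbins inequality along a line of mixtures. The lower bounds in Theorems~\ref{thm:list} and~\ref{thm:listcap} apply their idea along $N$ lines, one for each party. Theorem~\ref{thm:stable} rests instead on Lemma~\ref{lem:entropy}, which we have not seen elsewhere.

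Proposition~\ref{prop:attain} uses the fact that the variance depends on the lists only through their pairwise balance. This is familiar from block designs, see \cite{PNL} for their use in private estimation. Finally, mechanisms that are optimal for a given prior have been found under pointwise maximal leakage \cite{GSO}. They depend on that prior, whereas the optimal survey in Theorem~\ref{thm:pair} is the same for all $\bmp$.

\section{Evaluation: the Swedish general election of 2014}

We use the ten shares from \cite{LL},
\[
\bmp=(0.129,\,0.310,\,0.233,\,0.061,\,0.069,\,0.057,\,0.054,\,0.046,\,0.031,\,0.010),
\]
for which $G(\bmp)\approx0.815$. The results are collected in Table~\ref{tab:sweden}.

If the variance is to be matched at all electorates, the $0.74$ bits retained by the pair method cannot be increased. If it is only to be matched when no party has a majority, Theorem~\ref{thm:stable} allows at most $1.15$ bits. With only ten parties the correction is thus not negligible. For $N=100$ and $\beta=1/2$ the possible gain is below $0.09$ bits for every $\bmp$. A tight cap does permit an improvement in the Swedish case. With $\beta=0.31$, one can ask a fraction $1/3.48$ of the sample nothing and ask the rest directly. This matches the pair method on $\calP_\beta$, as shown in the proof of Theorem~\ref{thm:sharp}, and retains $0.80$ bits.

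A survey that matches the list method at all electorates divulges at least $0.905$ bits, compared with $0.93$ bits for the list method. A pollster who already knew $\bmp$ could do much better. She could ask a fraction $p_i(1-p_i)/G(\bmp)$ of the sample whether they vote for party $i$. At $\bmq=\bmp$ the resulting $N$ proportions are independent, each with variance $G(\bmp)/n$. Shifting them equally so that they sum to one gives exactly the variance of the list method, and only $0.60$ bits are divulged.

\section{Concluding remarks}

Among non-adaptive surveys with independent answers and unbiased estimators, the two methods of \cite{LL} leave little room for improvement if their variances are to be kept for each party and every electorate. The pair method is then exactly optimal, and the list method is optimal to within $0.12$ bits. They respond differently to knowledge about the largest share. For fixed $\beta$, the possible gain over the pair method vanishes as the number of parties grows, while a small fixed $\beta$ allows most of the one bit of the list method to be saved.

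We have not determined the exact optimum in Theorem~\ref{thm:list} for general $\bmp$, nor the second-order term in Theorem~\ref{thm:sharp}. The bounds do not cover questionnaires that are adapted to earlier answers, or randomisation that is shared between respondents. It should also be remembered that entropy is an average. Several of our examples expose some respondents completely, and their purpose is to show that the bounds are sharp.

\appendix

\section{Proofs}\label{sec:proofs}

In this appendix $H$, $\Hpair$, $I$, $D$ and $\Delta$ are computed with natural logarithms, unless bits are mentioned. For a set $S$ of parties we write $p(S)\coloneqq\sum_{i\in S}p_i$. Conditional entropy and mutual information are continuous in $\bmp$, and mixing with the uniform distribution preserves $\calP_\beta$. When proving a bound for all surveys we may therefore assume that $\bmp$ has positive entries.

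\begin{proof}[Proof of Lemma \ref{lem:line}]
Write $a=a_i(r)$ and $b=a_{\bmw}(r)$, and note that $xa+(1-x)b>0$. The answers belonging to questionnaire $l$ contribute to $F(x)$ exactly $\alpha_l$ times the Fisher information of one reply to that questionnaire. The whole sample thus has Fisher information $nF(x)$. Since $\hat q_i$ is unbiased for $x$, (i) follows.

For (ii), note that
\[
x(1-x)(a-b)^2+ab=\big(xa+(1-x)b\big)\big((1-x)a+xb\big).
\]
Dividing by $xa+(1-x)b$ and summing over $r$ gives the identity. The monotonicity holds because $x/(xa+(1-x)b)$ is non-decreasing in $x$.

For (iii), use $a=(xa+(1-x)b)+(1-x)(a-b)$ and $\sum_r(a-b)=0$ to get
\[
\frac{d}{dx}D(a_i\,\|\,a_{\bmq(x)})=-\sum_r\frac{a(a-b)}{xa+(1-x)b}=-(1-x)F(x).
\]
The divergence tends to $0$ as $x\to1$, and integration completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
Let $z_{ij}\coloneqq p_i/(p_i+p_j)$. For a set $S$ containing $i$,
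\begin{equation}\label{eq:product}
\prod_{j\in S\setminus\{i\}}\frac1{z_{ij}}=\prod_{j\in S\setminus\{i\}}\Big(1+\frac{p_j}{p_i}\Big)\ge\frac{p(S)}{p_i},
\end{equation}
with equality if and only if $|S|\le2$. For $g_1,\dots,g_N\in[0,1]$ define
\[
Q_i\coloneqq g_i\prod_{j\ne i}z_{ij}^{\,g_j}.
\]
We claim that $\sum_iQ_i\le1$. Let $S$ be a random set that contains each $j$ independently with probability $g_j$. Using $z^g\le1-g+gz$ and then \eqref{eq:product}, we get
\[
\sum_iQ_i\le\sum_ig_i\prod_{j\ne i}(1-g_j+g_jz_{ij})
=\Ex\bigg[\sum_{i\in S}\prod_{j\in S\setminus\{i\}}z_{ij}\bigg]
\le\Ex\bigg[\sum_{i\in S}\frac{p_i}{p(S)}\bigg]\le1.
\]

Now let the $g_i$ depend on the answer. If $a_i(r)=0$, put $g_i(r)\coloneqq0$. Otherwise put
\[
y_i(r)\coloneqq\sum_{j\ne i}\gamma_{ij}\frac{a_j(r)}{a_i(r)},\qquad g_i(r)\coloneqq\frac1{\max(1,y_i(r))}.
\]
Then $Q_T(R)>0$ almost surely. Gibbs' inequality, applied to the conditional law of $T$ given each answer, gives
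\begin{align*}
H_{\bmp}[T\mid R]&\le\Ex[-\ln Q_T(R)]\\
&=\sum_ip_i\Ex_i[-\ln g_i(R)]+\sum_{i\ne j}p_j\ln\Big(1+\frac{p_i}{p_j}\Big)\sum_ra_j(r)g_i(r),
\end{align*}
where in the last sum $j$ denotes the true preference. Since $p_j\ln(1+p_i/p_j)=p_i\gamma_{ij}$, and $g_i$ vanishes where $a_i$ does, that sum equals $\sum_ip_i\Ex_i[g_i(R)y_i(R)]$. Finally, $-\ln g_i+g_iy_i=\Lambda(y_i)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
We first show that
\begin{equation}\label{eq:pointwise}
\Lambda(cu)\le\frac u{1+u}\big(c+1+\ln(1+u)\big)\qquad\text{for }u\ge0.
\end{equation}
Put $y=cu$. If $y\le1$, then $\Lambda(y)=y=\frac u{1+u}(c+y)$, and \eqref{eq:pointwise} follows. If $y>1$, multiply by $(1+u)/u=1+c/y$ and rearrange. Then \eqref{eq:pointwise} becomes
\[
\ln\frac{cy}{c+y}\le\frac cy\,(y-1-\ln y).
\]
Since $cy/(c+y)=\min_\lambda\{\lambda^2y+(1-\lambda)^2c\}$, the choice $\lambda=y^{-1/2}$ gives
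\[
\ln\frac{cy}{c+y}\le\frac{cy}{c+y}-1\le\frac cy(\sqrt y-1)^2=\frac cy\big(y-1-2(\sqrt y-1)\big).
\]
As $2(\sqrt y-1)\ge\ln y$, this proves \eqref{eq:pointwise}.

Let $d\coloneqq\Ex[U/(1+U)]$. If $d=0$, then $U=0$ and there is nothing to prove. Otherwise, Jensen's inequality for the probability measure with density $U/((1+U)d)$ gives
\[
\Ex\Big[\frac U{1+U}\ln(1+U)\Big]\le d\ln\frac{\Ex[U]}d\le d\ln\frac\kappa d.
\]
Hence $\Ex[\Lambda(cU)]\le d(c+1+\ln(\kappa/d))$. The derivative of this expression in $d$ is $c+\ln(\kappa/d)$, which is positive for $d\le\kappa$. We may therefore replace $d$ by $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pair}]
Let $S(r)\coloneqq\{i:a_i(r)>0\}$ be the set of parties that are compatible with the answer $r$. For any $i$ and $\bmw$, Lemma~\ref{lem:line}(i) and (ii) give
\[
m(x)\le1-\frac{x(1-x)}{v_\epsilon(x)}=\frac{\epsilon}{\epsilon+(1-\epsilon)x}.
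\]
As $x\to1$, the left-hand side tends to $\sum_{r:\,i\in S(r)}a_{\bmw}(r)$ and the right-hand side to $\epsilon$. Letting $\bmw\to\bme_j$, we obtain
\begin{equation}\label{eq:compatible}
\Prob(i\in S(R)\mid T=j)\le\epsilon\qquad\text{for all }i\ne j.
\end{equation}
Now Gibbs' inequality, \eqref{eq:product} and \eqref{eq:compatible} give, in turn,
\begin{align*}
H_{\bmp}[T\mid R]\le\Ex\Big[\ln\frac{p(S(R))}{p_T}\Big]
&\le\Ex\bigg[\sum_{j\in S(R)\setminus\{T\}}\ln\Big(1+\frac{p_j}{p_T}\Big)\bigg]\\
&\le\epsilon\sum_{i\ne j}p_i\ln\Big(1+\frac{p_j}{p_i}\Big),
\end{align*}
which is the stated bound.

Suppose that equality holds for a positive $\bmp$. Equality in the first step means that the conditional law of $T$ given $R=r$ is proportional to $\bmp$ on $S(r)$. Then $a_i(r)$ is the same for all $i\in S(r)$, so $R$ is independent of $T$ given $S(R)$. Equality in the second step means that $|S(R)|\le2$. Equality in the third then means that $\Prob(S(R)=\{i,j\}\mid T=i)=\epsilon$ for all $j\ne i$. With the remaining probability $S(R)=\{T\}$, so $S(R)$ follows the $\epsilon$-pair method.
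\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Fix $i$ and put $\Gamma_i\coloneqq\sum_{j\ne i}\gamma_{ij}$. We choose an electorate in $\calP_\beta$ that is adapted to the $i$th term of Lemma~\ref{lem:entropy}. Since $\gamma_{ij}<1$ and $\kappa\le N-1$, there are numbers $\tilde\gamma_j\in[\gamma_{ij},1]$, $j\ne i$, with sum $\Gamma\coloneqq\max(\Gamma_i,\kappa)$. Let $w_j\coloneqq\tilde\gamma_j/\Gamma$. Then $(1-\beta)w_j\le(1-\beta)/\kappa=\beta$, so $\bmq(\beta)\in\calP_\beta$. By \eqref{eq:P} and Lemma~\ref{lem:line},
\[
m(\beta)\le1-\frac{\beta}{\beta+1/(N-2)}=\frac1{1+(N-2)\beta}.
\]
Let $U\coloneqq\kappa\,a_{\bmw}(R)/a_i(R)$ and $c\coloneqq\Gamma/\kappa$. Then $\Ex_i[U]\le\kappa$ and
\[
\Ex_i\Big[\frac U{1+U}\Big]=\sum_r\frac{\kappa\,a_i(r)a_{\bmw}(r)}{a_i(r)+\kappa\,a_{\bmw}(r)}=(1-\beta)m(\beta)\le\delta.
\]
The argument of $\Lambda$ in the $i$th term of Lemma~\ref{lem:entropy} is at most $cU$, and $\Lambda$ is increasing. Since $c\le\Gamma_i/\kappa+1$ and $\kappa/\delta=M$, Lemma~\ref{lem:moment} bounds the expectation in that term by
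\[
\delta(c+1+\ln M)\le\frac{\Gamma_i}M+\delta(2+\ln M).
\]
Multiply by $p_i$ and sum over $i$. The result follows from $\sum_ip_i\Gamma_i=(N-1)\Hpair(\bmp)$ and $(N-1)/M=1-\delta$.

If $\beta\ge1/2$, then $\bmq(\beta)\in\calP_\beta$ for every $\bmw$. We can then take $\tilde\gamma_j=\gamma_{ij}$ and $\Gamma=\Gamma_i$, which replaces $2+\ln M$ by $1+\ln M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The upper bound follows from Theorem~\ref{thm:stable} and $M\le eN$. For the lower bound, note that $\kappa\ge1$ and $M\ge N$. Let $s\coloneqq\lceil1/\beta\rceil$, so that $\kappa+1\le s<\kappa+2$.

\emph{Case 1: $2s\le N$.} Choose disjoint sets $\calU$ and $\calW$ of $s$ parties each. A voter of a party in $\calU$ names a uniformly chosen party in $\calW$ with probability $\delta$, and her own party otherwise. Everyone else names her own party. Put $\theta\coloneqq\delta/(1-\delta)=\kappa/(N-1)$, and let $\hat q_i$ be the sample mean of
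\[
f_i(R)\coloneqq\begin{cases}
\ind\{R=i\}/(1-\delta),&i\in\calU,\\
\ind\{R=i\}-\frac\theta s\ind\{R\in\calU\},&i\in\calW,\\
\ind\{R=i\},&\text{otherwise.}
\end{cases}
\]
In each case $\Ex[f_i(R)\mid T]=\ind\{T=i\}$. Thus $\hat q_i$ is unbiased, and
\[
n\Var_{\bmq}[\hat q_i]=q_i(1-q_i)+\Ex\big[\Var[f_i(R)\mid T]\big].
\]
Let $\bmq\in\calP_\beta$. For $i\in\calU$ the last term is $q_i\theta$, which is at most $(1-q_i)/(N-1)$ because $\kappa q_i\le1-q_i$. For $i\in\calW$ it is
\[
q(\calU)\,\frac\delta s\Big(1+\frac\theta s\Big)\le(1-q_i)\frac\theta s\le\frac{1-q_i}{N-1},
\]
where we used $\delta(1+\theta)=\theta$ and $s\ge\kappa$. For the remaining parties it is zero. Hence the survey matches the pair method on $\calP_\beta$.

Put $\xi\coloneqq1/\ln N<1$. Let $\bmp$ spread mass $1-\xi$ evenly over $\calU$ and mass $\xi$ evenly over $\calW$, so that $\bmp\in\calP_\beta$. The event $\{T\in\calU,\,R\in\calW\}$ has probability $(1-\xi)\delta$. On this event, the conditional probability of the true party given the answer is at most
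\[
\frac{\delta/s^2}{\xi/s}\le\frac1{\xi M}\le\frac1{\xi N}.
\]
Consequently,
\[
H_{\bmp}[T\mid R]\ge(1-\xi)\delta\ln(\xi N)\ge\delta(\ln N-\ln\ln N-1).
\]
The pair method retains nothing unless the decoy lies in $\calU\cup\calW$, and then it retains at most $\ln2$. Since $2s-1\le5\kappa$ and $\kappa/(N-1)\le2\delta$,
\[
\Hpair(\bmp)\le\frac{2s-1}{N-1}\ln2\le10\,\delta\ln2<7\delta.
\]
The gain is therefore at least $\delta(\ln N-\ln\ln N-8)$.

\emph{Case 2: $2s>N$.} Now $N-1\le2s-2<2\kappa+2\le4\kappa$, so $\delta>1/5$. Choose a rational $\alpha$ with $\delta\le\alpha\le1/(1+(N-2)\beta)$. Ask a fraction $\alpha$ of the sample nothing, and ask the rest directly. Since $\alpha/(1-\alpha)\le1/((N-2)\beta)$, the observed proportions satisfy
\[
n\Var_{\bmq}[\hat q_i]=q_i(1-q_i)\Big(1+\frac\alpha{1-\alpha}\Big)\le q_i(1-q_i)+\frac{1-q_i}{N-2}
\]
on $\calP_\beta$. For uniform $\bmp$ the gain is $\alpha\ln N-\ln2\ge\delta(\ln N-4)$.
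\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:list}]
Write $G=G(\bmp)$ and $d_i=1-p_i$, so that $\sum_ip_id_i=G$. For party $i$ use the line with $w_j=p_j/d_i$, $j\ne i$, which passes through $\bmp$ at $x=p_i$. Substitute $x=p_i+td_i$ with $0\le t<1$. Then $\bmq(x)=(1-t)\bmp+t\bme_i$, $1-x=(1-t)d_i$, and
\[
G(\bmq(x))=(1-t)\big((1-t)G+2td_i\big).
\]
By \eqref{eq:MI}, \eqref{eq:L} and Lemma~\ref{lem:line}(i) and (iii),
\[
I_{\bmp}[T;R]\ge\frac N{N-1}\int_0^1\sum_i\frac{p_id_i^2}{(1-t)G+2td_i}\,dt.
\]
By the Cauchy--Schwarz inequality the integrand is at least
\[
\frac{(\sum_ip_id_i)^2}{\sum_ip_i\big((1-t)G+2td_i\big)}=\frac G{1+t}.
\]
Its integral is $G\ln2$, which proves \eqref{eq:gini}.

For the rest of the proof we use bits. Let $h$ be the binary entropy function, and define
\[
\psi(z)\coloneqq h\Big(\frac{1+\sqrt z}2\Big)=1-\frac1{\ln2}\sum_{k\ge1}\frac{z^k}{2k(2k-1)},\qquad0\le z\le1.
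\]
The series shows that $\psi$ is strictly concave. A set of lists divulges
\begin{equation}\label{eq:listinfo}
I_{\bmp}[T;R]=\sum_l\alpha_l\psi\big(Y_l(\bmp)^2\big)\le\psi(\rho),\qquad\rho\coloneqq\sum_l\alpha_lY_l(\bmp)^2.
\end{equation}
If it is balanced, then by \eqref{eq:Y2} the lower bound \eqref{eq:gini} equals $1-\rho$. For uniform $\bmp$ we have $\rho=0$, and the two bounds coincide. In general they differ by $\psi(\rho)-1+\rho$, which is a concave function of $\rho$. At $\rho=0.64$ its value is $h(0.9)-0.36<0.11$ and its derivative is $1-(\log_23)/1.6\in(0,0.01)$. It lies below its tangent at that point, and hence below $0.12$ on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:attain}]
Let $S$ be the support of $\bmp$ and put $\rho\coloneqq(N/s-1)/(N-1)$. Among the lists of $N/2$ parties, spread weight $\rho$ evenly over those that contain $S$, and weight $1-\rho$ evenly over those that contain exactly half of $S$. Lists of the first kind have $Y_l(\bmp)=1$ and lists of the second kind have $Y_l(\bmp)=0$. By \eqref{eq:listinfo}, the survey divulges $1-\rho=\frac N{N-1}(1-\frac1s)$ bits, as required.

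To see that it is balanced, let $C_{ij}\coloneqq\sum_l\alpha_l\sigma_{li}\sigma_{lj}$. By symmetry, for $i\ne j$ this equals $c_2$, $c_1$ or $c_0$ according to whether two, one or none of $i$ and $j$ lie in $S$. From
\[
\rho=\sum_l\alpha_lY_l(\bmp)^2=\frac1s+\Big(1-\frac1s\Big)c_2
\]
we get $c_2=-1/(N-1)$. Every row of $C$ sums to zero, so
\[
1+(s-1)c_2+(N-s)c_1=0,\qquad1+sc_1+(N-s-1)c_0=0.
\]
Hence $c_1=c_0=-1/(N-1)$ as well.

Finally, strict concavity gives $\psi(z)\ge1-z$, with equality only at $0$ and $1$. If $s\ge4$, the list method uses a division that separates one party of $S$ from the other $s-1$. This division has $0<Y_l(\bmp)^2<1$, so the list method divulges more than $1-\rho$ bits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:listcap}]
Let $\bmp\in\calP_\beta$, and for party $i$ use the same line as in the proof of Theorem~\ref{thm:list}. At $x=\beta$ the other shares are $(1-\beta)p_j/(1-p_i)\le p_j$, so $\bmq(\beta)\in\calP_\beta$. The right-hand side of \eqref{eq:L} is at most $1$, and hence $F(\beta)\ge1$. By Lemma~\ref{lem:line}(ii), $F(x)\ge\beta/x$ for $x\ge\beta$. By part (iii),
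\[
D(a_i\,\|\,a_{\bmp})\ge\beta\int_\beta^1\frac{1-x}x\,dx\ge\beta\Big(\ln\frac1\beta-1\Big).
\]
The lower bound follows from \eqref{eq:MI}.

For the construction, let
\[
K\coloneqq1+\Big\lceil\frac1\beta\ln\frac1\beta\Big\rceil,\qquad
\lambda_0\coloneqq\frac{\beta+1/(K-1)}{(1-\beta)^2}.
\]
Choose a rational $\lambda\in[\lambda_0,(1+\beta)\lambda_0]$. As $\beta\to0$ we have $\lambda=(1+o(1))\beta$, so $\lambda<1$ for small $\beta$. A fraction $1-\lambda$ of the sample is asked nothing. For each remaining respondent, the interviewer assigns the parties independently and uniformly to $K$ groups, and the respondent names the group of her party. The recorded reply consists of the assignment and the named group.

The named group contains any given other party with probability $1/K$. By \eqref{eq:veps}, for $\bmq\in\calP_\beta$,
\[
n\Var_{\bmq}[\hat q_i]=\frac{v_{1/K}(q_i)}\lambda\le\frac{\beta+1/(K-1)}{\lambda_0}=(1-\beta)^2\le\Big(1-\frac1N\Big)G(\bmq),
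\]
where the last step uses $1/N\le\beta$ and $\sum_iq_i^2\le\beta$. The assignment is independent of $T$, so
\[
I_{\bmp}[T;R]\le\lambda\ln K=(1+o(1))\,\beta\ln\frac1\beta
\]
for every $\bmp$. Neither $\lambda$ nor $K$ depends on $N$.
\end{proof}

\section{Tables}

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
 & Sweden 2014 & $p_i=\frac1{10}$\\
\hline\hline
$H[T]$ & 2.80 & 3.32\\
\hline
Retained by the pair method & 0.74 & 1.00\\
Upper bound, variance matched on $\calP_1$ & 0.74 & 1.00\\
Upper bound, variance matched on $\calP_{1/2}$ & 1.15 & 1.38\\
\hline
Divulged by the list method & 0.93 & 1.00\\
Lower bound, variance matched on $\calP_1$ & 0.905 & 1.00\\
\hline
\end{tabular}
\caption{Anonymity in bits for $N=10$. The entropies and the values for the two methods are from \cite{LL}. The bounds are from Theorems~\ref{thm:pair}, \ref{thm:stable} and~\ref{thm:list}.}\label{tab:sweden}
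\end{table}

\end{document}
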